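# Counting Actions: Step-Wise Uniform-PAC Guarantees for Model-Based RL with Bounded Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform-PAC guarantees for reinforcement learning (RL) with general function approximation count the episodes whose policy is suboptimal at the initial state. We ask whether bounded eluder dimension also limits the number of suboptimal *actions* that the agent ever takes. For algorithms that follow one model per episode it does not, even on a one-parameter class. In fact, an agent that follows models must be able to change its model $H-2$ times in an episode of length $H$. We then give a replanning algorithm that takes $\tilde O(B^2d_Kd_E/\epsilon^2)$ $\epsilon$-suboptimal actions in total, for all $\epsilon$ at once. Here $B$ bounds the optimal values, $d_K$ measures metric entropy and $d_E$ is the eluder dimension. The bound has the same form as for bandits, depends on the horizon only through logarithms and the scale of $d_E$, and is tight up to logarithms in the linear case. It also holds along a single discounted trajectory, and it needs no assumption on second moments.

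## 1 Introduction

A uniform-PAC algorithm (Dann et al., 2017) makes a bounded number of $\epsilon$-mistakes for every $\epsilon$ simultaneously. Wu, He and Gu (2023) obtained such guarantees under bounded eluder dimension. For bandits they bound the number of $\epsilon$-suboptimal actions by $\tilde O(d_Kd_E/\epsilon^2)$. For Markov decision processes (MDPs), their algorithm $\mathcal F$-UPAC-VTR has $\tilde O(H^3d_Kd_E/\epsilon^2)$ $\epsilon$-suboptimal episodes.

These two results count different things. The gap of an episode is an average over trajectories, so a serious error at a rarely visited state barely affects it. Yet $\mathcal F$-UPAC-VTR assigns an uncertainty level to every individual step, and each level receives finitely many steps. This suggests a question:

*Under the same assumptions, can an agent take only boundedly many $\epsilon$-suboptimal actions, wherever it finds itself? If so, how many?*

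We answer both parts.

- **The two usual forms of optimism fail.** An agent that commits to an optimistic model for each episode can take infinitely many actions with a constant gap. No rule for choosing models gives any finite bound if it changes model fewer than $H-2$ times per episode. Optimism inside the Bellman recursion can err in every episode, even when the eluder dimension is one.
- **The bandit bound holds for actions in MDPs.** Our algorithm, $\mathcal F$-UPAC-Replan, takes $\tilde O(B^2d_Kd_E/\epsilon^2)$ $\epsilon$-suboptimal actions. The same bound covers the episodes in which it is $\epsilon$-suboptimal from *some* visited state.
- **Resets are not needed.** With discount factor $\gamma$ and rewards in $[0,1]$, the algorithm has sample complexity of exploration $\tilde O(d_Kd_E/((1-\gamma)^3\epsilon^2))$, uniformly in $\epsilon$.

Table 1 compares these bounds with the closest earlier ones.

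**Table 1.** Uniform-PAC bounds for rewards in $[0,1]$, omitting logarithms. For discounted problems, $H=1/(1-\gamma)$.

| Algorithm | What is counted | Bound | Class |
|---|---|---|---|
| $\mathcal F$-UPAC-VTR (Wu et al., 2023) | episodes, judged at the initial state | $H^3d_Kd_E/\epsilon^2$ | general |
| $\mathcal F$-UPAC-VTR (Theorem 4.1) | actions | no finite bound | linear |
| UPAC-UCLK (Chen et al., 2022) | steps, discounted | $(H^4d^2+H^6)/\epsilon^2$ | linear |
| This work | actions; episodes, judged at every visited state | $H^2d_Kd_E/\epsilon^2$ | general |
| This work | steps, episodic or discounted | $H^3d_Kd_E/\epsilon^2$ | general |
| Episodic lower bound | actions or episodes; steps | $H^2d^2/\epsilon^2$; $H^3d^2/\epsilon^2$ | linear |

## 2 Related Work

### 2.1 Mistake Bounds in RL

Counting suboptimal steps goes back to Kakade (2003). In tabular discounted MDPs the optimal dependence on the horizon is cubic (Lattimore and Hutter, 2012). For finite model classes, Dyagilev et al. (2008) and Lattimore et al. (2013) prove bounds that are nearly linear in the number of models. Chen et al. (2022) give a uniform-PAC step count for discounted linear mixture MDPs. They use extended value iteration, which fails under our assumptions (Proposition 4.2).

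Our rule for choosing actions, namely following the surviving hypothesis that is most optimistic at the current state, is not new. Dyagilev et al. (2008) use it for finite classes, and Wen and Van Roy (2013) use it for deterministic systems.

### 2.2 RL with General Function Approximation

The eluder dimension is due to Russo and Van Roy (2013), and our model class is that of Ayoub et al. (2020). We take the partition of data into levels from He et al. (2021) and Wu et al. (2023).

Horizon-free regret bounds are known for linear mixtures (Zhou and Gu, 2022) and for general classes (Huang et al., 2024; Wang et al., 2024). These works regress higher moments of the value or assume an eluder condition on the transition distributions, and they measure performance at the initial state. With only a class of means and unknown variances, the bandit regret bound of Jia et al. (2024) pays an extra factor $\sqrt{d_E}$. We avoid that factor by predicting variances with defensive forecasting (Vovk et al., 2005), in the spirit of moment multicalibration (Jung et al., 2021). Randomly triggered updates appear in Kong et al. (2021), where they reduce switching cost.

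## 3 Preliminaries

**Notation.** We write $\langle P,V\rangle$ for the mean of $V$ under $P$. The letter $C$ and the symbol $\lesssim$ involve only absolute constants. As in earlier work, we assume that the maxima used by algorithms are attained and can be selected measurably.

### 3.1 Episodic and Discounted MDPs

An MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, a known reward $r(s,a)\ge0$, and an unknown kernel $P^*$ in a known class $\mathcal P$. We number all steps consecutively by $t=1,2,\dots$ and write $r_t=r(s_t,a_t)$.

In the *episodic* setting, episodes have length $H$, and $h_t$ is the position of step $t$ in its episode. Initial states are arbitrary and may depend on the past. The optimal value functions of a model $P$ are $V_h^P$ and $Q_h^P$, with $V^P_{H+1}=0$.

In the *discounted* setting there is a single infinite trajectory. We drop the index $h$ and put $H=1/(1-\gamma)$.

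In both settings, $B\ge1$ is a known upper bound on all optimal values of all models in $\mathcal P$. If $r\le1$, one can take $B=H$. A star denotes the optimal values of $P^*$.

### 3.2 The Step-Wise Uniform-PAC Guarantee

Let $\mathbb E_t$ denote expectation given everything up to and including the choice of $a_t$. Let $J_t$ be the $\mathbb E_t$-expectation of the reward that the algorithm collects from step $t$ to the end of the episode. In the discounted setting, $J_t=\mathbb E_t\sum_{i\ge t}\gamma^{i-t}r_i$. The *action gap* and the *continuation gap* are
$$\Delta_t=V^*_{h_t}(s_t)-Q^*_{h_t}(s_t,a_t),\qquad \Gamma_t=V^*_{h_t}(s_t)-J_t .$$
They satisfy $0\le\Delta_t\le\Gamma_t\le B$. Define
$$N_{\rm act}(\epsilon)=\#\{t:\Delta_t>\epsilon\},\qquad N_{\rm step}(\epsilon)=\#\{t:\Gamma_t>\epsilon\},$$
and let $N_{\rm ep}(\epsilon)$ be the number of episodes that contain a step with $\Gamma_t>\epsilon$. A *step-wise uniform-PAC* guarantee bounds these counts for all $\epsilon$ on one event of high probability. The guarantee of Wu et al. (2023) concerns $\Gamma_t$ only at steps with $h_t=1$.

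### 3.3 Complexity Measures

Let $\mathcal V=\{V^P_h:P\in\mathcal P,\ h\le H+1\}$, or $\mathcal V=\{\gamma V^P:P\in\mathcal P\}$ in the discounted setting. On $\mathcal X=\mathcal S\times\mathcal A\times\mathcal V$ define
$$f_P(s,a,V)=\langle P(\cdot|s,a),V\rangle,\qquad \mathcal F=\{f_P:P\in\mathcal P\}.$$

**Definition 3.1.** A sequence $x_1,\dots,x_n$ is *$w$-independent* if for each $i$ there are $f,f'\in\mathcal F$ with $\sum_{j<i}(f-f')^2(x_j)\le w^2$ and $|(f-f')(x_i)|>w$. The eluder dimension $\dim_E(\mathcal F,w)$ is the largest length of a sequence that is $w'$-independent for some $w'\ge w$.

**Assumption 3.2.** The eluder dimension is finite at every positive scale. For some $d_K\ge1$ and all $\alpha\le1/2$, the sup-norm covering number satisfies $\log\mathcal N(\mathcal F,\alpha)\le d_K\log(1/\alpha)$.

These are the assumptions of Wu et al. (2023). They restrict only the means of optimal value functions. They say nothing about variances or about the values of other policies.

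## 4 Limits of the Usual Forms of Optimism

Call an algorithm *$j$-switching* if it always plays an optimal action of a model in $\mathcal P$ that it currently holds, and changes this model at most $j$ times within each episode. Models may be chosen by any randomized rule. Both $\mathcal F$-UPAC-VTR and posterior sampling (Osband and Van Roy, 2014) are $0$-switching.

**Theorem 4.1.** For every $H\ge3$ there is a class, consisting of the mixtures of two kernels, with $|\mathcal A|=2$, $B=d_K=1$ and $\dim_E(\mathcal F,w)\le2+2\log_2(1/w)$ for $w\le1$, on which the following hold.

(a) Take any $(H-3)$-switching algorithm and any function $N:(0,1)\to\mathbb N$. There are a model and an initial state, the same in all episodes, such that with probability at least $0.45$, $N_{\rm act}(\epsilon)>N(\epsilon)$ for some $\epsilon$.

(b) Let $H=3$. Suppose that in each episode an algorithm follows the model with the largest initial value in a confidence set. Suppose also that, with probability at least $0.9$, this set contains $P^*$ at all times. Then for some model and some deterministic sequence of initial states, $N_{\rm act}(1/20)=\infty$ with probability at least $0.85$.

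The usual alternative is *extended value iteration*. Given a confidence set $\mathcal B$, it acts greedily with respect to
$$\bar Q_h(s,a)=r(s,a)+\max_{P\in\mathcal B}\big\langle P(\cdot|s,a),\ \max_{a'}\bar Q_{h+1}(\cdot,a')\big\rangle,\qquad\bar Q_{H+1}=0 .$$
Its value functions can lie outside $\mathcal V$, where Assumption 3.2 gives no control.

**Proposition 4.2.** There is a deterministic class with $H=4$, $B=1$ and $|\mathcal A|=|\mathcal F|=2$ on which, for some model and initial states, extended value iteration takes an action of gap $1/2$ in every episode. This holds for every confidence set that retains the models agreeing with $P^*$ on all state-action pairs visited so far.

Both results are proved in Appendix B.

## 5 Step-Wise Uniform-PAC Bounds for MDPs

### 5.1 Algorithm

In the algorithm and its analysis we divide rewards by $B$, so that all values lie in $[0,1]$. Since $B\ge1$, the covering bound is preserved.

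The algorithm replans optimistically at every state. While the confidence set stays fixed, this is consistent over time: the previous model remains available, so the next optimistic value is at least the one just promised.

Shrinking the set breaks that promise. Freezing it for a whole episode, however, would add a term linear in $H$ to the analysis. We therefore *publish* updated sets at random, with a probability proportional to the current uncertainty.

**Levels.** Fix $\delta\in(0,1)$. For $l\ge1$ let
$$w_l=2^{-l},\qquad d_l=\max\{1,\dim_E(\mathcal F,w_l)\},\qquad \alpha_l=\sqrt{w_l^3/(80d_l)} .$$
Let $\mathcal G_l$ be the family of differences $f-f'$, indexed by the ordered pairs from a minimal $\alpha_l$-cover of $\mathcal F$. Put
$$b_l=\log\frac{4|\mathcal G_l|d_l}{w_l\delta}>2,\qquad n_l=\frac{776\,d_lb_l}{w_l^2}.$$
The numbers $d_l$, $b_l$ and $n_l$ are nondecreasing in $l$.

Level $l$ stores a list $\mathcal C^l$ of steps. Each stored step $t$ has an input $x_t$, a target $y_t$, a squared residual $z_t\in[0,1]$ and a variance forecast $v_t\in[w_l,1]$. Write $[u]_l$ for $u$ clipped to $[-2w_l,2w_l]$, and set
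$$\bar z_t=\max\{z_t,w_l\},\qquad \tau_{g,t}=\frac{[g(x_t)]_l}{8v_t}\in\Big[-\frac14,\frac14\Big]\quad(g\in\mathcal G_l).$$
The confidence set of level $l$ is
$$\mathcal F^l=\Big\{f\in\mathcal F:\ \sum_{t\in\mathcal C^l}\tau_{g,t}\big(f(x_t)-y_t\big)\le2\sum_{t\in\mathcal C^l}\tau_{g,t}^2v_t+3b_l\ \text{ for all }g\in\mathcal G_l\Big\}.\tag{1}$$

**Variance forecasts.** Suppose that $\mathcal C^l=(t_1,\dots,t_{j-1})$ and that step $t$ is about to be added. With empty products equal to one, let
$$A_g=\prod_{i<j}\big(1+\tau_{g,t_i}^2(\bar z_{t_i}-v_{t_i})\big),\qquad D_k=\prod_{k\le i<j}\Big(1+\frac{v_{t_i}-\bar z_{t_i}}3\Big).$$
The product $A_g$ grows if the forecasts are too small where $|g|$ is large. The product $D_k$ grows if they have been too large since the $k$-th stored step. The forecast balances the two:
$$A=\frac1{64|\mathcal G_l|}\sum_{g\in\mathcal G_l}A_g[g(x_t)]_l^2,\qquad D=\sum_{k\le j}\frac{D_k}{3k(k+1)},\qquad v_t=\sqrt{A/D}\ \text{ clipped to }[w_l,1].\tag{2}$$

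> **Algorithm 1: $\mathcal F$-UPAC-Replan**
>
> Start with $\mathcal C^l=\emptyset$ and published sets $\hat{\mathcal F}^l=\mathcal F$ for all $l$. For $t=1,2,\dots$:
>
> 1. Choose $P_t$ to maximize $V^P_{h_t}(s_t)$ over $\{P:f_P\in\bigcap_l\hat{\mathcal F}^l\}$. If this set is empty, choose any model. Put $U_t=V^{P_t}_{h_t}(s_t)$.
> 2. Choose $a_t\in\arg\max_aQ^{P_t}_{h_t}(s_t,a)$. Put $V_t=V^{P_t}_{h_t+1}$ (discounted: $V_t=\gamma V^{P_t}$), $x_t=(s_t,a_t,V_t)$ and $m_t=f_{P_t}(x_t)$.
> 3. Let $l_t$ be the least $l$ for which some $f,f'\in\hat{\mathcal F}^l$ satisfy $f(x_t)-f'(x_t)>w_l$, and put $\omega_t=2w_{l_t}$. If there is no such $l$, put $l_t=\infty$ and $\omega_t=0$.
> 4. Play $a_t$. Put $y_t=V_t(s_{t+1})$ and $z_t=(y_t-m_t)^2$. If $l_t<\infty$, append $t$ to $\mathcal C^{l_t}$ with the forecast (2).
> 5. Toss a fresh coin. With probability $\omega_t$, publish $\hat{\mathcal F}^l\leftarrow\mathcal F^l$ for all $l$.

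The forecast $v_t$ does not depend on $y_t$.

### 5.2 Main Results

We state the results in the original units.

**Theorem 5.1.** Let Assumption 3.2 hold, in either setting. For $\epsilon\in(0,B]$ write
$$d_E=\max\Big\{1,\dim_E\Big(\mathcal F,\frac{\epsilon}{32H}\Big)\Big\},\qquad \iota=\log\frac{e\,d_Kd_EHB}{\epsilon\delta},\qquad N(\epsilon)=\frac{CB^2d_Kd_E\,\iota^4}{\epsilon^2}.$$
With probability at least $1-5\delta$, Algorithm 1 satisfies, for all $\epsilon\in(0,B]$,
$$\sum_{t=1}^\infty\Delta_t\mathbf 1\{\Delta_t>\epsilon\}\le\epsilon N(\epsilon),\qquad N_{\rm act}(\epsilon)\le N(\epsilon),\qquad N_{\rm step}(\epsilon)\le HN(\epsilon).$$
In the episodic setting, $N_{\rm ep}(\epsilon)\le N(\epsilon)$ on the same event.

At the last step of an episode all models have the same optimal actions, so Algorithm 1 is $(H-2)$-switching. By Theorem 4.1, this is the smallest number of switches that can work for all classes.

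**Corollary 5.2.** In the episodic setting, suppose that every positive action gap of $P^*$ is at least $\Delta_{\min}$. With probability at least $1-6\delta$, the regret over all episodes satisfies
$$\sum_{t:h_t=1}\Gamma_t\lesssim\frac{B^2d_Kd_E\,\iota^4}{\Delta_{\min}},$$
where $d_E$ and $\iota$ are taken at $\epsilon=\Delta_{\min}/2$. The algorithm does not need to know $\Delta_{\min}$.

**Optimality of the Result.** The standard hypercube construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24) shows that all three counts are tight up to logarithms when $d_K$ and $d_E$ are comparable.

**Proposition 5.3.** Let $d\ge1$, $H\ge2$, $\epsilon\le B/8$ and $n=\lfloor B^2d^2/(4400\epsilon^2)\rfloor$. There is an episodic class with $d_K=d$ and $d_E\lesssim d\log H$ with the following property. For every algorithm, each of the events
$$N_{\rm act}(\epsilon)\ge n/8,\qquad N_{\rm ep}(\epsilon)\ge n/8,\qquad N_{\rm step}(\epsilon)\ge(H-1)n/8$$
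has probability at least $1/7$ under some model.

**Computational Efficiency.** Our guarantees are statistical. Like $\mathcal F$-UPAC-VTR, Algorithm 1 needs optimistic planning and width computations. It also keeps a weight for every pair in a cover, so it is not efficient in general.

## 6 Proof of the Main Results

We again take $B=1$. To treat both settings together, cut the discounted trajectory into virtual episodes by ending the current episode after each step with probability $1-\gamma$. The coins used for this are independent of everything else and hidden from the algorithm. We include their past outcomes in $\mathbb E_t$.

Let $R(t)$ be the set of steps from $t$ to the end of its episode. In both settings,
$$\mathbb E_t|R(t)|\le H,\qquad J_t=\mathbb E_t\sum_{i\in R(t)}r_i\le1,\qquad \Gamma_t=\mathbb E_t\sum_{i\in R(t)}\Delta_i .\tag{3}$$
The last identity follows by telescoping the Bellman equation of $P^*$.

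A stored step is *unpublished* if no publication has occurred since it was stored. Let $T$ be the first step at whose start either $f_{P^*}\notin\bigcap_l\hat{\mathcal F}^l$, or some level $l$ has more than $3b_l/w_l$ unpublished steps. This is a stopping time.

The next four lemmas are proved in Appendix A. The first two hold on every sample path.

**Lemma 6.1.** At all times and for every level $l$:

(i) $\sum_{t\in\mathcal C^l}\tau_{g,t}^2z_t\le2\sum_{t\in\mathcal C^l}\tau_{g,t}^2v_t+\frac32b_l$ for all $g\in\mathcal G_l$.

(ii) If $I$ is a run of consecutive elements of $\mathcal C^l$ beginning with the $k$-th, then $\sum_{t\in I}v_t\le2\sum_{t\in I}\bar z_t+9\log(2k)$.

**Lemma 6.2.** For every $u\ge w_l$, at most $un_l$ steps $t<T$ have $l_t=l$ and $v_t\le u$. In particular, at most $n_l$ steps $t<T$ have level $l$.

**Lemma 6.3.** $\mathbb P(T<\infty)\le2\delta$.

**Lemma 6.4.** Let $\bar U_{t+1}=U_{t+1}$ if $t+1\in R(t)$, and $\bar U_{t+1}=0$ otherwise. For $t<T$, we have $U_t\ge V^*_{h_t}(s_t)$ and
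$$U_t\le r_t+\mathbb E_t\bar U_{t+1}+2\omega_t,\qquad \mathbb E_tz_t\le\mathbb E_t\bar U_{t+1}^2-U_t^2+2r_t+3\omega_t .$$

**Proof of Theorem 5.1.** Fix $L$ with $\epsilon_L:=16Hw_L\le1$, and put
$$\delta_L=\delta w_L,\qquad\lambda=\frac{\epsilon_L}{160\,L\log(2n_L)}\le\frac1{14}.$$

*Step 1: a finite budget.* Define
$$W_t=\omega_t\mathbf 1\{t<T,\ l_t\le L,\ \omega_t>\lambda v_t\}\in[0,1].$$
Lemma 6.2 with $u=2w_l/\lambda$ gives, on every path,
$$\sum_tW_t\le\sum_{l\le L}\frac{4w_l^2n_l}{\lambda}\le M:=\frac{3104\,Ld_Lb_L}{\lambda}.\tag{4}$$

Let $I$ be an interval of steps before $T$. A step of $I$ with level above $L$ has $\omega_i\le w_L$. Any other step has $\omega_i\le W_i+\lambda v_i$ and $\bar z_i\le z_i+\omega_i/2$. Apply Lemma 6.1(ii) to each level $l\le L$, where $k\le n_L$ by Lemma 6.2. This yields
$$\sum_{i\in I}\omega_i\le\sum_{i\in I}W_i+w_L|I|+\lambda\sum_{i\in I}(2z_i+\omega_i)+9\lambda L\log(2n_L).\tag{5}$$

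*Step 2: a large gap uses up budget.* For $t<T$ let
$$Z_t=\min\Big\{1,\sum_{i\in R(t)}\big(W_i+\mathbf 1\{i+1=T\}\big)\Big\}.$$
We claim that
$$\Gamma_t\le9\,\mathbb E_tZ_t+\epsilon_L/2.\tag{6}$$

Let $\sigma$ be the first step $j>t$ such that $j\notin R(t)$, or $j=T$, or $\sum_{t\le i<j}W_i\ge1$. Put $I=\{t,\dots,\sigma-1\}$. Then $\sigma$ is a stopping time and $\mathbb E_t|I|\le H$. Since $\sum_{i\in I}W_i<2$, we have $\sum_{i\in I}W_i\le2Z_t$. Also $\bar U_\sigma\le Z_t$, because either the episode has ended at $\sigma$ or $Z_t=1$.

Write $\Omega=\mathbb E_t\sum_{i\in I}\omega_i$. Sum the two inequalities of Lemma 6.4 over $I$. Using $U_t\ge V^*_{h_t}(s_t)$, $r\ge0$ and (3), we get
$$\Gamma_t\le\mathbb E_tZ_t+2\Omega,\qquad \mathbb E_t\sum_{i\in I}z_i\le3+3\Omega .$$
Now take expectations in (5). Since $\log(2n_L)\ge6$,
$$(1-7\lambda)\Omega\le2\,\mathbb E_tZ_t+Hw_L+10\lambda L\log(2n_L)=2\,\mathbb E_tZ_t+\epsilon_L/8 .$$
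Hence $\Omega\le4\,\mathbb E_tZ_t+\epsilon_L/4$, and (6) follows.

*Step 3: counting episodes.* In each episode, flag the first step $t<T$ with $\Gamma_t>\epsilon_L$, if there is one. The flagged steps $\rho_1<\rho_2<\cdots$ are stopping times in distinct episodes. By (4) and (6),
$$\sum_jZ_{\rho_j}\le M+1,\qquad \Gamma_{\rho_j}\le18\,\mathbb E_{\rho_j}Z_{\rho_j}.$$

Any $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$, and $Z_{\rho_j}$ is determined by time $\rho_{j+1}$. So the partial products of $\exp(\frac12\mathbb E_{\rho_j}Z_{\rho_j}-Z_{\rho_j})$ form a supermartingale. Ville's inequality states that a nonnegative supermartingale started at one ever reaches $1/\delta_L$ with probability at most $\delta_L$. Thus, with probability at least $1-\delta_L$,
$$\sum_j\Gamma_{\rho_j}\le S:=36\big(M+1+\log(1/\delta_L)\big).\tag{7}$$
In that case at most $S/\epsilon_L$ episodes are flagged.

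*Step 4: counting actions and steps.* Let $c_i\ge0$ be known at step $i$, and suppose that $G_t:=\mathbb E_t\sum_{i\in R(t)}c_i\le1$ for all $t$. Then
$$e^{c_t/2}(1+G_t-c_t)\le e^{c_t/2}(1+G_t)(1-c_t/2)\le1+G_t .$$
Hence $\exp(\frac12\sum_{\rho_j\le i<t}c_i)(1+G_t)$ is a supermartingale in $t\ge\rho_j$, when it is stopped at the end of the episode with final value $G=0$. By Fatou's lemma,
$$\mathbb E_{\rho_j}\exp\Big(\frac12\sum_{i\in R(\rho_j)}c_i\Big)\le1+G_{\rho_j}\le e^{G_{\rho_j}}.$$
Ville's inequality over $j$ now gives, with probability at least $1-\delta_L$,
$$\sum_j\sum_{i\in R(\rho_j)}c_i\le2\sum_jG_{\rho_j}+2\log(1/\delta_L).\tag{8}$$

By (3), we may apply (8) with $c_i=\Delta_i$ and with $c_i=1/H$. If $T=\infty$, every step with $\Gamma_t>\epsilon_L$ lies in some $R(\rho_j)$. This includes every step with $\Delta_t>\epsilon_L$. Together with (7), we obtain
$$\sum_t\Delta_t\mathbf 1\{\Delta_t>\epsilon_L\}\le4S,\qquad N_{\rm ep}(\epsilon_L)\le S/\epsilon_L,\qquad N_{\rm step}(\epsilon_L)\le4HS/\epsilon_L .$$

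*Step 5: all accuracies.* By Lemma 6.3 and a union bound, these inequalities hold for all $L$ with probability at least $1-2\delta-3\sum_L\delta_L\ge1-5\delta$.

Given $\epsilon$, choose $L$ with $\epsilon_L\le\epsilon<2\epsilon_L$. Then $w_L>\epsilon/(32H)$, so $d_L\le d_E$ and $L\lesssim\iota$. Assumption 3.2 gives $b_L\lesssim d_K\iota$, and therefore $\log(2n_L)\lesssim\iota$. It follows that $S\lesssim d_Kd_E\iota^4/\epsilon$. The bound on $N_{\rm act}$ follows from the bound on the sum of gaps. Restoring the factor $B$ completes the proof. ∎

**Proof of Corollary 5.2.** Take $B=1$. For a step $t$ with $h_t=1$, let $Y=\sum_{i\in R(t)}\Delta_i$. By (3),
$$\mathbb E_tY^2\le2\,\mathbb E_t\sum_{i\in R(t)}\Delta_i\Gamma_i\le2\Gamma_t .$$
Hence $\mathbb E_te^{-Y/2}\le1-\Gamma_t/2+\Gamma_t/4\le e^{-\Gamma_t/4}$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{t:h_t=1}\Gamma_t\le2\sum_t\Delta_t+4\log(1/\delta).$$
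Apply Theorem 5.1 with $\epsilon=\Delta_{\min}/2$. ∎

## 7 Conclusion

Bounded eluder dimension limits the number of suboptimal actions in an MDP at the same rate as in a bandit with the same range of values. The episode-level guarantee does not imply this, and an agent that follows models can achieve it in general only if it is free to replan at every step before the last. We have not optimized the logarithmic factors, and our lower bound on the rate treats only comparable $d_K$ and $d_E$. An efficient implementation remains open.

## Appendix A Proof of Lemmas in Section 6

We use the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. When the level is fixed, we omit its index.

### A.1 Proof of Lemma 6.1

Consider the potential
$$\Phi=\frac1{|\mathcal G|}\sum_gA_g+\sum_{k\ge1}\frac{D_k}{k(k+1)} .$$
All its terms are positive, and initially $\Phi=2$. Appending step $t$ changes $\Phi$ by $(\bar z_t-v_t)(A/v_t^2-D)$. There are three cases in (2).

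- If no clipping occurs, the second factor is zero.
- If $v_t$ is clipped down to $1$, the second factor is positive and the first is nonpositive.
- If $v_t$ is clipped up to $w$, the second factor is negative and the first is nonnegative.

So $\Phi\le2$ at all times. In particular, $A_g\le2|\mathcal G|\le e^b$ and $D_k\le2k(k+1)\le4k^2$.

For (i), take $u=\tau_{g,t}^2(\bar z_t-v_t)$, so that $u^2\le\frac13\tau_{g,t}^2(\bar z_t+v_t)$. Then
$$b\ge\log A_g\ge\frac23\sum_t\tau_{g,t}^2(\bar z_t-2v_t),$$
and (i) follows from $z_t\le\bar z_t$.

For (ii), take $u=(v_t-\bar z_t)/3$, so that $u^2\le(v_t+\bar z_t)/9$. Just after the last element of $I$ is stored,
$$2\log(2k)\ge\log D_k\ge\frac29\sum_{t\in I}(v_t-2\bar z_t).\qquad∎$$

### A.2 Proof of Lemma 6.2

Consider the first $n$ steps of level $l$, and suppose that all of them precede $T$. Let $t$ be one of them. By line 3 of the algorithm, there are $f,f'$ in the published set whose difference $\psi=f-f'$ satisfies $\psi(x_t)>w$. Choose $g\in\mathcal G$ with $\|g-\psi\|_\infty\le2\alpha$.

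In the next two displays, sums run over the steps of level $l$ that are published at time $t$. Add the constraints (1) for $(f,g)$ and for $(f',-g)$:
$$\sum_i\frac{[g(x_i)]\,\psi(x_i)}{8v_i}\le\sum_i\frac{[g(x_i)]^2}{16v_i}+6b .$$
Pointwise, $[g]\psi\ge[g]^2-2\alpha|[g]|\ge\frac34[g]^2-4\alpha^2$. Since $v_i\ge w$, this gives $\sum_i[g(x_i)]^2/v_i\le192b+16n\alpha^2/w$. Clipping is 1-Lipschitz, so $[\psi]^2\le2[g]^2+8\alpha^2$. Therefore
$$\sum_i\frac{[\psi(x_i)]^2}{v_i}\le384b+\frac{40n\alpha^2}{w}=384b+\frac{nw^2}{2d}=:K.\tag{9}$$

We now adapt the binning argument of Russo and Van Roy (2013). Go through those of the $n$ steps that have $v_t\le u$, in order. Put each into the first bin on which its own function $\psi$ satisfies $\sum_{i\in\text{bin}}\psi(x_i)^2\le w^2$. Every bin is a $w$-independent sequence, so it has at most $d$ elements.

A bin that rejects step $t$ also satisfies $\sum_{i\in\text{bin}}[\psi(x_i)]^2>w^2$, because clipping occurs at $2w$. By (9), at most $uK/w^2$ rejecting bins consist entirely of published steps. Since $t<T$, at most $3b/w$ bins contain an unpublished step. Using $u\ge w$, the number of steps placed is at most
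$$d\Big(\frac{uK}{w^2}+\frac{3b}w+1\Big)\le\frac{ud(K+4b)}{w^2}=u\cdot\frac{n_l+n}2 .$$
For $u=1$ all $n$ steps are placed, so $n\le n_l$. The claim for general $u$ follows. ∎

### A.3 Proof of Lemma 6.3

Fix $l$ and $g\in\mathcal G_l$, and put $\tau_{g,t}=0$ when $l_t\ne l$. Write $f^*=f_{P^*}$. Both $\tau_{g,t}$ and $m_t$ are known before $y_t$, and $\mathbb E_ty_t=f^*(x_t)$. Hence
$$\mathbb E_t\exp\big(\tau_{g,t}(m_t-y_t)-\tau_{g,t}^2z_t\big)\le1+\tau_{g,t}(m_t-f^*(x_t))\le\exp\big(\tau_{g,t}(m_t-f^*(x_t))\big).$$
So the partial products of $\exp(\tau_{g,t}(f^*(x_t)-y_t)-\tau_{g,t}^2z_t)$ form a supermartingale. This is the empirical Bernstein argument of Howard et al. (2021).

By Ville's inequality and a union bound, with probability at least $1-\sum_l|\mathcal G_l|e^{-b_l}\ge1-\delta$, we have at all times and for all $l$ and $g$
$$\sum_{t\in\mathcal C^l}\tau_{g,t}(f^*(x_t)-y_t)\le\sum_{t\in\mathcal C^l}\tau_{g,t}^2z_t+b_l .$$
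Lemma 6.1(i) then shows that $f^*$ always lies in every set (1), and hence in every published set.

Next, generate the publication coins of each level $l$ in advance, as independent Bernoulli$(2w_l)$ variables. Suppose that level $l$ has more than $3b_l/w_l$ unpublished steps at time $T$. By Lemma 6.2, its first $\lfloor n_l\rfloor$ coins then contain a run of more than $3b_l/w_l$ zeros. This has probability at most $n_le^{-6b_l}$. Since $e^{3b_l}\ge64d_l/(w_l^3\delta)$ and $e^{3b_l}\ge13b_l$, that probability is at most $\delta w_l$. Summing over $l$ completes the proof. ∎

### A.4 Proof of Lemma 6.4

For $t<T$, the model $P^*$ is feasible in line 1, so $U_t\ge V^*_{h_t}(s_t)$. Both $f_{P_t}$ and $f_{P^*}$ lie in all published sets. The minimality of $l_t$ therefore gives
$$|m_t-\mathbb E_ty_t|\le\omega_t .$$
For $l_t=1$ this holds because values lie in $[0,1]$. For $l_t=\infty$ the difference is at most $w_l$ for every $l$.

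If the episode continues and nothing is published, then $P_t$ is still feasible at step $t+1$. In that case $U_{t+1}$ is at least the optimal value of $P_t$ at $s_{t+1}$. Consequently,
$$\mathbb E_t\bar U_{t+1}^k\ge(1-\omega_t)\,\mathbb E_ty_t^k\ge\mathbb E_ty_t^k-\omega_t\qquad(k=1,2).$$
At $h_t=H$ we used $y_t=0$. In the discounted setting we used $\gamma (V^{P_t})^k\ge(\gamma V^{P_t})^k$.

The first inequality of the lemma now follows from $U_t=r_t+m_t$. For the second, note that
$$\mathbb E_tz_t=\mathbb E_ty_t^2-m_t^2+2m_t(m_t-\mathbb E_ty_t)\le\mathbb E_ty_t^2-m_t^2+2\omega_t,$$
and that $U_t^2-m_t^2=r_t(U_t+m_t)\le2r_t$. ∎

## Appendix B Proof of the Lower Bounds

Each construction has an absorbing *sink* and a *goal*. The goal pays $B$ and then leads to the sink. All unspecified rewards are zero, and all unspecified probability goes to the sink.

### B.1 Proof of Theorem 4.1

**The class.** Let $m=H-1$. Besides the goal and the sink, the states are the triples $(g,i,\sigma)$ with $g\in\{1/8,1/9,\dots\}^m$, depth $i\in\{1,\dots,m\}$ and sign $\sigma=\pm1$. Put $p_i=g_i/2$ for $i<m$, and $p_m=0$. In model $\theta\in[-1,1]$, the two actions at $(g,i,\sigma)$ act as follows.

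- *Exit* reaches the goal with probability $(1+g_i)/2$.
- *Continue* reaches $(g,i+1,-\sigma)$ with probability $p_i$, and the goal with probability $(1-p_i)/2+g_i\sigma\theta$.

The kernel is affine in $\theta$, so $f_\theta=f_0+\theta\phi$ with $|\phi|\le1/2$. A grid of $\lceil1/(2\alpha)\rceil\le1/\alpha$ parameters gives an $\alpha$-cover, so $d_K=1$. In a $w$-independent sequence, $|\phi(x_1)|>w/2$ and $\phi(x_i)^2>\sum_{j<i}\phi(x_j)^2$. These sums at least double with each element, which gives the stated eluder bound.

Episodes start at a state $(g,1,+1)$, so depth $i$ is visited at step $i$. Optimal values there lie in $[1/2,1]$. Hence
$$Q_i^\theta(\text{exit})=\frac12+\frac{g_i}2,\qquad Q_i^\theta(\text{continue})\in\frac12+g_i\sigma\theta+\Big[0,\frac{g_i}4\Big].$$
We use three consequences of the construction.

1. *Continue* is optimal only if $\sigma\theta>0$. Signs alternate, so continuing at depths $1,\dots,m$ takes $m-1=H-2$ changes of model. An $(H-3)$-switching algorithm therefore never continues at depth $m$.
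2. Each action at depth $i$ has gap greater than $g_i/4$ under one of the models $\theta=\pm1$.
3. The models $\theta=\pm1$ differ only on *continue*. At depth $i$ they differ by $2g_i$ on two outcomes, each of probability at least $1/3$. The Kullback–Leibler (KL) divergence is at most the $\chi^2$ divergence, hence at most $24g_i^2$.

**Part (a).** Write $N_i=N(g_i/4)$. Set $g_m=1/8$ and define, for $i=m-1,\dots,1$,
$$g_i=\frac1{2400\,m\,(2N_{i+1}+1)} .$$
Start every episode at $(g,1,+1)$. Stop after the first step at which some depth $i$ has been played $2N_i+1$ times. This happens within $2N_1+1$ episodes.

Let $E_\theta$ be the event that, for some $i$, the stopped history contains more than $N_i$ actions whose gap under $\theta$ exceeds $g_i/4$. By fact 2, every stopped history lies in $E_{+1}\cup E_{-1}$.

The stopped history has at most $2N_{i+1}+1$ arrivals at depth $i+1$. So the expected number of *continue* actions at depth $i<m$ is at most $(2N_{i+1}+1)/p_i$. By facts 1 and 3 and the chain rule, the KL divergence between the two laws of the stopped history is at most
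$$\sum_{i<m}48g_i(2N_{i+1}+1)\le\frac1{50}.$$
By Pinsker's inequality their total variation distance is at most $0.1$. Thus $\mathbb P_{+1}(E_{+1})+\mathbb P_{-1}(E_{-1})\ge0.9$, and one of the two terms is at least $0.45$.

**Part (b).** Start episode $k$ at $(g,1,+1)$ with $g=(1/(100k),1/8)$. By facts 1 and 3, the laws of the entire history under $\theta=\pm1$ have KL divergence at most $24\sum_k(100k)^{-2}<0.004$. Their total variation distance is therefore below $0.05$. So under $\theta=-1$, the model $+1$ stays in the confidence set forever with probability at least $0.85$.

The optimal value at depth 2 is $\frac18$-Lipschitz in $\theta$. Hence $Q_1^\theta(\text{continue})$ is strictly increasing in $\theta$, and $+1$ is the unique most optimistic model. On the event above, the algorithm therefore always continues at depth 1 and exits at depth 2.

Since $\sum_k1/(200k)=\infty$, the conditional Borel–Cantelli lemma shows that on this event it almost surely reaches depth 2 infinitely often. Each exit there has true gap $1/16$. ∎

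### B.2 Proof of Proposition 4.2

Besides the goal and the sink, the states are $u_1,u_2,\dots$ and $c,c_0,c_1$. Models are pairs $(j,b)$ with $j\in\{0,1,2,\dots\}$ and $b\in\{0,1\}$.

At $u_k$, the action *stop* pays $1/2$ and leads to the sink. The action *go* leads to $c$ if $j=k$, and to the sink otherwise. Under either action, $c$ leads to $c_b$, and $c_i$ leads to the goal exactly when $i\ne b$.

Every $V\in\mathcal V$ vanishes at $c$ and at the sink. So $f_{(j,b)}$ does not depend on $j$, and $|\mathcal F|=2$.

Let $P^*=(0,0)$ and start episode $k$ at $u_k$. Before that episode, only $u_1,\dots,u_{k-1}$ and the sink have been visited. The confidence set therefore contains $(k,0)$ and $(k,1)$. Extended value iteration combines them: the first leads from $u_k$ through $c$ to $c_0$, and the second leads from $c_0$ to the goal. Hence $\bar Q_1(u_k,\textit{go})=1$, and the algorithm plays *go*, whose true gap is $1/2$. ∎

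### B.3 Proof of Proposition 5.3

Let $\mathcal A=\{\pm1\}^d$ and $\mu=2\epsilon/(Bd)$. Every episode follows a deterministic corridor and reaches a decision state at step $H-1$. There, in model $\theta\in\{\pm1\}^d$, action $a$ reaches the goal with probability $1/2+\mu\langle\theta,a\rangle\in[1/4,3/4]$.

There are $2^d$ models, so we may take $d_K=d$. Differences in $\mathcal F$ have the form $\langle\theta-\theta',\phi(x)\rangle$ with $\|\theta-\theta'\|_2\le2\sqrt d$ and $\|\phi(x)\|_2\le2\epsilon/\sqrt d$. The bound for linear classes (Russo and Van Roy, 2013) gives $\dim_E(\mathcal F,w)\lesssim d\log(2+\epsilon/w)$. Hence $d_E\lesssim d\log H$.

Draw $\theta$ uniformly. Flipping one coordinate of $\theta$ changes the law of the first $n$ episodes by at most $22n\mu^2\le0.02$ in KL divergence, and so by at most $0.1$ in total variation. In each of these episodes, each coordinate of the decision is therefore wrong with probability at least $0.45$.

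The gap of the decision is $4\epsilon$ times the fraction of wrong coordinates. It lies in $[0,4\epsilon]$ and has mean at least $1.8\epsilon$. The continuation gaps at steps $1,\dots,H-1$ are conditional expectations of this gap, so they have the same two properties. Each of these gaps thus exceeds $\epsilon$ with probability at least $0.8/3>1/4$.

A count that is bounded by $k$ and has mean at least $k/4$ reaches $k/8$ with probability at least $1/7$. Apply this to each count over the first $n$ episodes, and then choose $\theta$ by averaging. ∎

If rewards must lie in $[0,1]$ and $B\le H/2$ is an integer, pay the goal reward over $B$ steps and shorten the corridor. Only the constants change.
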